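\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Xp}{\boldsymbol{X}}
\newcommand{\Yp}{\boldsymbol{Y}}
\newcommand{\Zp}{\boldsymbol{Z}}
\newcommand{\Wp}{\boldsymbol{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\clX}{\mathcal{X}}
\newcommand{\clY}{\mathcal{Y}}
\newcommand{\clF}{\mathcal{F}}
\newcommand{\clG}{\mathcal{G}}
\newcommand{\clR}{\mathcal{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{Sharp Conditions for Second-Order Asymptotics\\
in Lossless Compression with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

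\begin{abstract}
A stationary finite-alphabet source is to be compressed using side
information, possibly real-valued, that is known to the encoder and the
decoder. Suppose that the strong mixing coefficients of the pair are
summable, and that $H(X_1^n|Y_1^n)=nH(\Xp|\Yp)+O(1)$. The centred conditional
information density is then shown to stay within bounded $L^1$ distance of a
martingale with stationary, square-integrable increments. This gives a central
limit theorem for the optimal description lengths, and an iterated logarithm
lower bound for all compressors, with no separate continuity assumption on
conditional probabilities. If, in addition, the past and future of the side
information have finite mutual information, then this lower bound is attained
and the limiting variance is the conditional varentropy rate. For finite side
information alphabets, the same conclusions hold for idealised Lempel-Ziv
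coding. Neither of the two basic conditions can be weakened to a slower rate:
the central limit theorem can fail under any nonincreasing, non-summable bound
on the mixing coefficients, and it can fail under exponential mixing when
$H(X_1^n|Y_1^n)-nH(\Xp|\Yp)$ grows arbitrarily slowly. These results appear
to be new even without side information.
\end{abstract}

\section{Introduction}

Let $(\Xp,\Yp)=\{(X_n,Y_n)\}$ be a stationary source-side information pair.
When $Y_1^n$ is known to both the encoder and the decoder, the length of the
best description of $X_1^n$ is given, to within $O(\log n)$ bits, by the
conditional information density,
$$\imath_n=-\log P(X_1^n|Y_1^n).$$
Ergodicity alone implies that $\imath_n/n$ converges to the conditional
entropy rate $H(\Xp|\Yp)$. The second-order theory, which for memoryless
sources goes back to Strassen \cite{strassen}, rests on a central limit
theorem (CLT) and a law of the iterated logarithm (LIL) for $\imath_n$. This
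paper asks what has to be assumed about the memory of the pair for these to
hold.

The difficulty is that $\imath_n$ is not a sum of local functions of the
data. Without side information, Ibragimov \cite{ibragimov} dealt with this by
combining a condition on the strong mixing coefficients $\alpha(d)$ with a
continuity condition. The latter bounds the $L^1$ error $\gamma(d)$ made in
the conditional log-probability of a symbol when its past is truncated to $d$
terms. Philipp and Stout \cite{PS} proved an almost sure invariance principle
when $\alpha(d)=O(d^{-336})$ and $\gamma(d)=O(d^{-48})$, and Kontoyiannis
applied it to compression and to recurrence times \cite{K97,K98}. Han
\cite{han} treated hidden Markov sources under positivity assumptions. Haydn
\cite{haydn12,haydn15} removed the continuity condition by using the larger
coefficients $\beta(d)$ of absolute regularity. On finite alphabets he
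requires $\beta(d)=O(d^{-p})$, with $p>6$ for the CLT and $p>7$ for the
invariance principle.

With side information, the pointwise second-order theory is due to Gavalakis
and Kontoyiannis \cite{GK}, whose paper is our starting point; see also
\cite{GK2}. They write $\imath_n$ as the difference of the information
densities of $(\Xp,\Yp)$ and of $\Yp$, and they impose the Philipp-Stout
conditions on both processes.

We show that two much weaker conditions suffice:
\begin{equation}
\sum_{d\geq1}\alpha(d)<\infty
\qquad\mbox{and}\qquad
H(X_1^n|Y_1^n)=nH(\Xp|\Yp)+O(1).
\label{eq:intro}
\end{equation}
The first is the classical condition for the CLT for sums of bounded random
variables \cite{ibragimov}. The second involves only the {\em mean} of
$\imath_n$: it says that the best prefix codes have average length
$nH(\Xp|\Yp)+O(1)$. The source alphabet is finite, but the side information
may take values in any standard Borel space.

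Theorem~\ref{t:main} states that, under (\ref{eq:intro}),
$$\imath_n=nH(\Xp|\Yp)+M_n+\mbox{(a term bounded in $L^1$)},$$
where $\{M_n\}$ is a martingale with stationary, ergodic, square-integrable
increments. The CLT for the optimal description lengths and the LIL lower
bound for arbitrary compressors follow in Theorems~\ref{t:clt}
and~\ref{t:lil}. If also $I(Y_{-\infty}^0;Y_1^\infty)<\infty$, which is
automatic without side information, then the remainder is $o(\sqrt n)$ with
probability one, and the LIL bound is attained. This covers all pairs
considered in \cite{GK}, all finite-alphabet pairs with
$\sum_d\beta(d)<\infty$, and all hidden Markov pairs with a finite,
irreducible and aperiodic hidden chain. Section~\ref{s:LZ} gives the
corresponding results for the idealised Lempel-Ziv scheme of \cite{GK}.

Section~\ref{s:sharp} shows that (\ref{eq:intro}) is the exact boundary, in
the following sense. Consider all ergodic pairs with $\alpha(d)=O(a(d))$ and
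$H(X_1^n|Y_1^n)-nH(\Xp|\Yp)=O(g(n))$, where $a$ and $g$ are monotone and $a$
decays at most exponentially fast. By Theorem~\ref{t:iff}, the CLT holds
throughout this class {\em if and only if} $a$ is summable and $g$ is
bounded. The same is true without side information.

The proof of Theorem~\ref{t:main} never approximates an individual
conditional probability. We show that, up to integrable boundary terms,
$\imath_n$ is a sum of bounded functions of the past, and also a sum of
bounded functions of the future. Strong mixing applies directly to the second
representation, and the first turns the resulting estimate into a martingale.
This argument gives a general limit theorem for functionals of mixing
processes, which is proved in Appendix~\ref{a:mart}. The remaining technical
proofs are in Appendices~\ref{a:info} and~\ref{a:examples}.

\section{Pointwise Asymptotics}

\subsection{Preliminaries}

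Throughout, $\Zp=(\Xp,\Yp)=\{(X_n,Y_n)\,;\,n\in\mathbb Z\}$ is stationary,
$X_n$ takes values in a finite set $\clX$, and $Y_n$ takes values in a
standard Borel space $\clY$. Taking $\clY$ to be a single point gives
compression without side information. We write $Z_i^j=(Z_i,\ldots,Z_j)$,
$\clF_k=\sigma(Z_{-\infty}^k)$ and $\clG_k=\sigma(Z_k^\infty)$. The notation
`$\log$' means $\log_2$, and `$\ln$' means $\log_e$. The sequence
$H(X_1^n|Y_1^n)=\E\,\imath_n$ is subadditive, and we put,
$$h=H(\Xp|\Yp)=\lim_{n\to\infty}\frac1nH(X_1^n|Y_1^n).$$

One elementary bound will be used repeatedly. Let $V$ be finite-valued, let
$\mathcal H$ be a $\sigma$-algebra, and let $q(v)\geq0$ be
$\mathcal H$-measurable weights with $\sum_vq(v)\leq c$. Then
$q(V)/P(V|\mathcal H)$ has mean at most $c$, so that,
\begin{equation}
\PP\Big[\log\frac{q(V)}{P(V|\mathcal H)}>t\Big]\leq c\,2^{-t}.
\label{eq:LR}
\end{equation}

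A {\em compressor with side information} is a measurable map
$f_n(x_1^n|y_1^n)$ into the finite binary strings that is one-to-one in
$x_1^n$ for each $y_1^n$. We write $\ell(f_n)$ for the length of
$f_n(X_1^n|Y_1^n)$. The optimal compressor $f_n^*$ gives the $r$th most
likely string under $P(\cdot|y_1^n)$ a codeword of length
$\lfloor\log r\rfloor$. The next lemma is known; cf.~\cite[Theorem~2.3]{GK}.

\begin{lemma}
\label{l:code}
For any compressors $\{f_n\}$ we have $\ell(f_n)\geq\imath_n-3\log n$,
eventually almost surely (a.s.). Also, $\ell(f_n^*)\leq\imath_n$.
\end{lemma}

\begin{proof}
The weights $q(x_1^n)=2^{-\ell(f_n(x_1^n|Y_1^n))}$ sum to at most
$1+n\log|\clX|$, so the first claim follows from (\ref{eq:LR}) and the
Borel-Cantelli lemma. The second holds because the $r$th most likely string
has probability at most $1/r$.
\end{proof}

\subsection{The assumptions}

\begin{definition}
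The {\em strong mixing coefficients} and the {\em conditional excess
entropies} of $(\Xp,\Yp)$ are, for $d,n\geq1$:
\begin{align*}
\alpha(d)&=\sup\big\{|\PP(A\cap B)-\PP(A)\PP(B)|\;;\;
A\in\clF_0,\,B\in\clG_d\big\},\\
\Delta_n&=H(X_1^n|Y_1^n)-nh\;\geq\;0.
\end{align*}
\end{definition}

\noindent
{\bf Assumption (S).} $\;\sum_d\alpha(d)<\infty$ and $\sup_n\Delta_n<\infty$.

\medskip

\noindent
{\bf Assumption (S$^+$).} $\;$Assumption (S) holds, and
$I(Y_{-\infty}^0;Y_1^\infty)<\infty$.

\medskip

Since $\alpha(d)\to0$, both assumptions imply ergodicity. To compare them with
earlier conditions, let $\beta(d)$ be the total variation distance between the
joint law of $(Z_{-\infty}^0,Z_d^\infty)$ and the product of its marginals.
For finite $\clY$, let,
$$\gamma(d)=\max_z\E\big|\log\PP(Z_0=z|Z_{-\infty}^{-1})
-\log\PP(Z_0=z|Z_{-d}^{-1})\big|.$$

\begin{proposition}
\label{p:scope}
Assumption {\em (S$^+$)} holds if and only if $\sum_d\alpha(d)<\infty$ and
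$I(Z_{-\infty}^0;Z_1^\infty)<\infty$. In particular, it holds in each of the
following cases:
\begin{enumerate}
\item[$(a)$] $\clY$ is finite and $\sum_d[\alpha(d)+\gamma(d)]<\infty$.
\item[$(b)$] $\clY$ is finite and $\sum_d\beta(d)<\infty$.
\item[$(c)$] $\Zp$ is the output of a memoryless channel whose input is a
stationary, irreducible, aperiodic, finite Markov chain.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{a:info}. By $(a)$ and $(c)$, Assumption (M) of
\cite{GK} implies (S$^+$). Note that $(a)$ places no continuity condition on
$\Yp$.

\subsection{The conditional information density}

\begin{theorem}[Martingale approximation]
\label{t:main}
Suppose $(\Xp,\Yp)$ satisfies assumption {\em (S)}. Then there is an
$\{\clF_n\}$-martingale $\{M_n\}$, with $M_0=0$ and with stationary, ergodic
increments of finite variance $\sigma^2\geq0$, such that:
\begin{enumerate}
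\item[$(a)$] $\sup_n\E|\imath_n-nh-M_n|<\infty$.
\item[$(b)$] $\liminf_{n\to\infty}(\imath_n-nh-M_n)/\sqrt n\geq0$, a.s.
\item[$(c)$] If {\em (S$^+$)} holds, then $(\imath_n-nh-M_n)/\sqrt n\to0$
a.s.\ and in $L^2$. In particular, $\sigma^2$ is then the conditional
varentropy rate, $\lim_n\frac1n\Var(\imath_n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first condition on all of the side information. Let,
$$F_k=-\log P(X_k|X_{-\infty}^{k-1},\Yp),\qquad
\jmath_n=\sum_{k=1}^nF_k=-\log P(X_1^n|X_{-\infty}^0,\Yp).$$
By the chain rule, for every $r\geq1$,
$$n\,\E F_0\leq H(X_1^n|Y_1^n)\leq
2r\log|\clX|+nH(X_0|X_{-r}^{-1},Y_{-r}^r).$$
Letting $n\to\infty$ and then $r\to\infty$ gives $\E F_0=h$. Therefore,
$$D_n=\imath_n-\jmath_n$$
has mean $\Delta_n$. By (\ref{eq:LR}), $\PP[D_n<-t]\leq2^{-t}$. Hence,
\begin{equation}
\E|D_n|\leq\Delta_n+3,\qquad\mbox{and}\qquad
D_n\geq-2\log n\quad\mbox{eventually a.s.}
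\label{eq:D}
\end{equation}

Next we make the summands bounded by passing them through a buffer, using
Loynes' construction of a stationary queue \cite{loynes}. Let
$K=1+\log|\clX|$ and,
$$w_k=\sup_{l\geq0}\sum_{i=k-l+1}^k(F_i-K).$$
Taking $q\equiv1$ in (\ref{eq:LR}) gives
$\PP[\jmath_l>Kl+t]\leq2^{-l-t}$, so $\PP[w_k>t]\leq2^{-t}$ for $t\geq0$. In
particular, $w_0\in L^2$ and $w_n=O(\log n)$ a.s. Since
$w_k=(w_{k-1}+F_k-K)^+$, the stationary sequence,
$$\varphi_k=F_k+w_{k-1}-w_k-h=\min\{w_{k-1}+F_k,K\}-h,$$
is bounded and has mean zero. Its partial sums $S_n$ satisfy,
\begin{equation}
\imath_n-nh=S_n+(w_n-w_0)+D_n.
\label{eq:decomp}
\end{equation}
The left-hand side is a function of $Z_1^n$, and by (\ref{eq:D}) it is within
bounded $L^1$ distance of $S_n$. Theorem~\ref{t:general} therefore provides a
martingale of the required kind such that $S_n-M_n$ is bounded in $L^1$, and
is $o(\sqrt n)$ both a.s.\ and in $L^2$. In particular,
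\begin{equation}
\jmath_n=nh+M_n+o(\sqrt n),\qquad\mbox{a.s.}
\label{eq:j}
\end{equation}
Parts $(a)$ and $(b)$ now follow from (\ref{eq:D}) and (\ref{eq:decomp}).
Under (S$^+$), Lemma~\ref{l:D} shows that $D_n/\sqrt n\to0$ a.s.\ and in
$L^2$, which gives $(c)$.
\end{proof}

\subsection{Second-order asymptotics for codelengths}

We recall three classical facts about a martingale with stationary, ergodic
increments of variance $\sigma^2<\infty$. First,
$M_n/\sqrt n\to N(0,\sigma^2)$ in distribution \cite{billingsley}. Second,
$M_n/\sqrt{2n\ln\ln n}$ has upper limit $\sigma$ and lower limit $-\sigma$,
a.s.\ \cite{stout}. Third, on a richer probability space there is a standard
Brownian motion $\{B(t)\}$ with $M_n=\sigma B(n)+o(\sqrt{n\ln\ln n})$ a.s.;
see, e.g., \cite[Proposition~3.3]{cuny}. Combining these facts with
Theorem~\ref{t:main} and Lemma~\ref{l:code} immediately gives the next two
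results.

\begin{theorem}[CLT for codelengths]
\label{t:clt}
Suppose $(\Xp,\Yp)$ satisfies assumption {\em (S)}, and let $M_n,\sigma^2$ be
as in Theorem~\ref{t:main}.
\begin{enumerate}
\item[$(a)$] For any sequence of compressors with side information $\{f_n\}$,
$$\liminf_{n\to\infty}\Big[\frac{\ell(f_n)-nh}{\sqrt n}
-\frac{M_n}{\sqrt n}\Big]\geq0,\qquad\mbox{a.s.},$$
where $M_n/\sqrt n\to N(0,\sigma^2)$ in distribution.
\item[$(b)$] Both $(\imath_n-nh)/\sqrt n$ and $(\ell(f_n^*)-nh)/\sqrt n$
converge in distribution to $N(0,\sigma^2)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[LIL for codelengths]
\label{t:lil}
Suppose $(\Xp,\Yp)$ satisfies assumption {\em (S)}.
\begin{enumerate}
\item[$(a)$] For any sequence of compressors with side information $\{f_n\}$,
$$\limsup_{n\to\infty}\frac{\ell(f_n)-nh}{\sqrt{2n\ln\ln n}}\geq\sigma
\quad\mbox{and}\quad
\liminf_{n\to\infty}\frac{\ell(f_n)-nh}{\sqrt{2n\ln\ln n}}\geq-\sigma,
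\qquad\mbox{a.s.}$$
\item[$(b)$] If {\em (S$^+$)} holds, then $\{f_n^*\}$ attains both bounds.
Moreover, on a richer probability space,
$\ell(f_n^*)=nh+\sigma B(n)+o(\sqrt{n\ln\ln n})$ a.s. The same statements
hold for $\imath_n$.
\end{enumerate}
\end{theorem}

\noindent
{\bf Remarks.}
\begin{enumerate}
\item Under (S), Theorem~\ref{t:main}$(a)$ gives a dichotomy. Either
$\sigma^2>0$ and the fluctuations of $\imath_n$ are Gaussian of order
$\sqrt n$, or $\imath_n-nh$ is bounded in $L^1$.

\item Theorem~\ref{t:clt} cannot be obtained by subtracting two unconditional
limit theorems. Take as side information the whole pair process of
Proposition~\ref{p:entropy} below, and obtain the source from it through a
memoryless channel. Then (S) holds with $\Delta_n=0$, but the CLT fails for
both $-\log P(Y_1^n)$ and $-\log P(X_1^n,Y_1^n)$.

\item Under their stronger hypotheses, \cite{GK,haydn15,PS} obtain polynomial
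error rates in the Brownian approximation, and \cite{haydn12,haydn15} allow
countable source alphabets. We pursue neither here. We also do not determine
whether (S$^+$) can be replaced by (S) in Theorem~\ref{t:lil}$(b)$.
\end{enumerate}

\section{Idealised Lempel-Ziv Coding}
\label{s:LZ}

In this section $\clY$ is finite. In the scheme studied in \cite{GK}, the
encoder and the decoder share the database $Z_{-\infty}^0$. Let
$r_1<r_2<\cdots$ be the lags $r\geq1$ for which $Y_{1-r}^{n-r}=Y_1^n$. The
encoder sends the {\em conditional recurrence time},
$$\clR_n=\min\{i\geq1\;:\;X_{1-r_i}^{n-r_i}=X_1^n\},$$
whose ideal description length is $\log\clR_n$ bits. The scheme does not use
the law of the pair.

\begin{theorem}[CLT and LIL for conditional recurrence times]
\label{t:LZ}
Suppose $\clY$ is finite.
\begin{enumerate}
\item[$(a)$] Under {\em (S)}, $(\log\clR_n-nh)/\sqrt n\to N(0,\sigma^2)$ in
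distribution, and $\log\clR_n$ satisfies the two bounds of
Theorem~\ref{t:lil}$(a)$.
\item[$(b)$] Under {\em (S$^+$)}, $\log\clR_n=nh+M_n+o(\sqrt n)$ a.s., so
$\log\clR_n$ satisfies the conclusions of Theorem~\ref{t:lil}$(b)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \cite[Theorem~3.3]{GK}, every stationary and ergodic pair on finite
alphabets satisfies, eventually a.s.,
$$-\log P(X_1^n|X_{-\infty}^0,Y_{-\infty}^n)-3\log n
\;\leq\;\log\clR_n\;\leq\;\imath_n+3\log n.$$
By (\ref{eq:LR}) and the Borel-Cantelli lemma, the first term on the left is
eventually at least $\jmath_n-2\log n$. Hence, eventually a.s.,
$$-5\log n\leq\log\clR_n-\jmath_n\leq D_n+3\log n.$$
Part $(a)$ follows from (\ref{eq:j}) and (\ref{eq:D}), and part $(b)$ from
(\ref{eq:j}) and Lemma~\ref{l:D}.
\end{proof}

Without side information, the corresponding results of \cite{K98} and
\cite{haydn15} both assume a summable continuity rate. By
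Proposition~\ref{p:scope}, $\sum_d\beta(d)<\infty$ alone is enough for the CLT
and the LIL.

\section{Sharpness of the Assumptions}
\label{s:sharp}

We say that a pair {\em satisfies the CLT} if $(\imath_n-nh)/\sqrt n$
converges in distribution to $N(0,\sigma^2)$ for some
$\sigma^2\in[0,\infty)$. By Lemma~\ref{l:code}, this is equivalent to the same
statement for $\ell(f_n^*)$.

\begin{theorem}[Characterisation]
\label{t:iff}
Let $\{a(d)\}$ be nonincreasing, with $a(d)\geq2^{-cd}$ for some $c>0$ and all
$d\geq1$. Let $\{g(n)\}$ be positive and nondecreasing. The following are
equivalent:
\begin{enumerate}
\item[$(i)$] Every stationary and ergodic pair with $\alpha(d)=O(a(d))$ and
$\Delta_n=O(g(n))$ satisfies the CLT.
\item[$(ii)$] Every such finite-alphabet source without side information
satisfies the CLT.
\item[$(iii)$] $\sum_da(d)<\infty$ and $\sup_ng(n)<\infty$.
\end{enumerate}
\end{theorem}

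The necessity of $(iii)$ comes from two constructions, both given in
Appendix~\ref{a:examples}. The first is in the spirit of the known examples
for partial sums \cite{davydov,bradley}.

\begin{proposition}
\label{p:mixing}
Let $\{a(d)\}$ be positive and nonincreasing, with $\sum_da(d)=\infty$. There
is a stationary and ergodic pair of binary processes with
$\alpha(d)\leq a(d)$, $\Delta_n=0$ and $I(Z_{-\infty}^0;Z_1^\infty)<\infty$,
such that, for every $t>0$,
$$\sup_{x\in\mathbb R}\PP\big[|\imath_n-x|\leq t\sqrt n\big]\to0,
\qquad\mbox{as }n\to\infty.$$
\end{proposition}

The second shows that exponential mixing does not compensate for any growth of
$\Delta_n$.

\begin{proposition}
\label{p:entropy}
Let $\{g(n)\}$ be positive, nondecreasing and unbounded. There is a stationary
pair with $|\clX|=|\clY|=4$, in which the $Y_n$ are independent and uniform,
such that,
$$\alpha(d)\leq2^{1-d/8}\qquad\mbox{and}\qquad\Delta_n\leq g(n),
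\qquad\mbox{for all }d,n\geq1,$$
and with the following property. There are powers of two $n_j\to\infty$, and
constants $x_j,s_j$ with $s_j/\sqrt{n_j}\to\infty$, for which,
$$\frac{x_j-\imath_{n_j}}{s_j}\to\mbox{\em Poisson}(1),
\qquad\mbox{in distribution}.$$
\end{proposition}

By the convergence of types theorem, no centring and scaling of $\imath_n$ has
a nondegenerate Gaussian limit in this example.

\begin{proof}[Proof of Theorem~\ref{t:iff}]
Theorem~\ref{t:clt} gives $(iii)\Rightarrow(i)$, and $(i)\Rightarrow(ii)$ is
trivial. We show that $(ii)$ fails whenever $(iii)$ does. We use the identity,
\begin{equation}
\imath_n=-\log P(Z_1^n)+\log P(Y_1^n),
\label{eq:diff}
\end{equation}
and the fact that a finite-alphabet source $\Zp$ without side information has
$\Delta_n=I(Z_{-\infty}^0;Z_1^n)$.

Suppose $\sum_da(d)=\infty$, and take the pair of Proposition~\ref{p:mixing}.
Viewed as sources without side information, $\Zp$ and $\Yp$ both belong to the
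class in $(ii)$. If both satisfied the CLT, then $(\imath_n-nh)/\sqrt n$ would
be tight by (\ref{eq:diff}), which it is not.

Suppose $g$ is unbounded. Let $L\geq\max\{1,8c\}$ be a power of two, and apply
Proposition~\ref{p:entropy} with $g(\lceil n/L\rceil)$ in place of $g(n)$.
Here (\ref{eq:diff}) reads $-\log P(Z_1^n)=\imath_n+2n$. Grouping $\Zp$ into
blocks of length $L$ gives a source with $\alpha(d)=O(2^{-cd})$ and
$\Delta_n\leq g(n)$, which violates the CLT along the blocklengths $n_j/L$.
\end{proof}

\appendix

\section{Martingale Approximation for Nearly Local Sums}
\label{a:mart}

We work on the sequence space of $\Zp$, with shift $T$. For the functions
$\varphi,\theta,\psi,e,u,v,m$ below, a subscript $k$ denotes composition with
$T^k$.

\begin{theorem}
\label{t:general}
Let $\Zp$ be a stationary process on a standard Borel space, with
$\sum_d\alpha(d)<\infty$. Let $\varphi$ be a bounded, zero-mean function of
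$\Zp$, and write $S_n=\varphi_1+\cdots+\varphi_n$. Suppose there are functions
$\Xi_n$ of $Z_1^n$ such that,
\begin{equation}
\sup_n\E|S_n-\Xi_n|<\infty.
\label{eq:local}
\end{equation}
Then there is an $\{\clF_n\}$-martingale $\{M_n\}$, with $M_0=0$ and with
stationary, ergodic, square-integrable increments, such that $S_n-M_n$ is
bounded in $L^1$ and is $o(\sqrt n)$ both a.s.\ and in $L^2$.
\end{theorem}

The classical CLT for bounded functionals of a mixing process
\cite[Section~18.6]{IL} assumes that
$\sum_k\E|\varphi-\E(\varphi|Z_{-k}^k)|<\infty$, which implies
(\ref{eq:local}). Condition (\ref{eq:local}) concerns only whole sums, and
this is the form in which entropy bounds are available.

We need the following lemma, here and in Appendix~\ref{a:info}.

\begin{lemma}
\label{l:slow}
Let $\{V_n\}$ be random variables for which $\pi(t)=\sup_n\PP[|V_n|>t]$ is
integrable on $(0,\infty)$, and let $C>0$.
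\begin{enumerate}
\item[$(i)$] If $\PP[|V_n|>Cn+t]\leq C2^{-t}$ for all $n\geq1$ and $t\geq0$,
then $\E V_n^2=o(n)$.
\item[$(ii)$] If, eventually a.s., $V_n-V_k\leq C(n-k+\log n)$ for all
$1\leq k\leq n$, then $\limsup_nV_n/\sqrt n\leq0$ a.s.
\end{enumerate}
\end{lemma}

\begin{proof}
In $(i)$ we have $\E V_n^2\leq\int_0^{2Cn}2t\pi(t)\,dt+o(1)$, which is $o(n)$
by dominated convergence.

For $(ii)$, fix $\epsilon>0$ and let $N=4^i$, $a=\epsilon2^i$. By Markov's
inequality, the probability that $V_k>a$ for at least $a/C$ indices $k\leq N$
is at most $C\epsilon^{-1}2^i\pi(\epsilon2^i)$. This is summable in $i$,
because $\pi$ is monotone and integrable. So a.s.\ this event occurs for only
finitely many $i$. But for large $i$, if $V_n>3a$ for some $n\in(N/4,N]$, then
$V_k>a$ for all $k\in[n-a/C,n]$. Hence $V_n\leq6\epsilon\sqrt n$ eventually
a.s.
\end{proof}

The main step is to replace $\varphi$ by one-sided functions without losing
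boundedness. We use Koml\'os' theorem \cite{komlos}: every $L^1$-bounded
sequence has a subsequence whose Ces\`aro means converge a.s.\ to an
integrable limit.

\begin{lemma}
\label{l:onesided}
Suppose $|\varphi|\leq K$ and {\em (\ref{eq:local})} holds. Then there are
$e,e'\in L^1$ such that,
$$\theta_k=\varphi_k-e_k+e_{k-1}\quad\mbox{is $\clF_k$-measurable},\qquad
\psi_k=\varphi_k-e'_k+e'_{k+1}\quad\mbox{is $\clG_k$-measurable},$$
and $|\theta_k|,|\psi_k|\leq K+1$.
\end{lemma}

\begin{proof}
We track $\Xi_n$ with steps of fixed size, as in delta modulation. Let
$A_0=\Xi_0=S_0=0$, and,
$$A_{n+1}=A_n+(K+1)\varepsilon_n,$$
where $\varepsilon_n=1$ if $\Xi_n\geq A_n$ and $\varepsilon_n=-1$ otherwise.
Then $\varepsilon_n$ is a function of $Z_1^n$. The error $G_n=S_n-A_n$
satisfies,
\begin{equation}
G_{n+1}-G_n=\varphi_{n+1}-(K+1)\varepsilon_n.
\label{eq:track}
\end{equation}
Also,
$\varepsilon_nG_n=|\Xi_n-A_n|+\varepsilon_n(S_n-\Xi_n)
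\geq|G_n|-2|S_n-\Xi_n|$. Therefore,
$$G_{n+1}^2\leq G_n^2-2|G_n|+4(K+1)|S_n-\Xi_n|+(2K+1)^2.$$
Taking expectations and summing, we get from (\ref{eq:local}) that,
\begin{equation}
\E G_N^2+2\sum_{n=0}^{N-1}\E|G_n|=O(N).
\label{eq:lyap}
\end{equation}

Let $e^{(N)}=\frac1N\sum_{n=0}^{N-1}G_n\circ T^{-n}$. By (\ref{eq:lyap}), this
sequence is bounded in $L^1$. Composing (\ref{eq:track}) with $T^{-n}$ and
averaging over $0\leq n<N$ gives,
$$\varphi_1-e^{(N)}\circ T+e^{(N)}
=\frac{K+1}{N}\sum_{n=0}^{N-1}\varepsilon_n\circ T^{-n}
+\frac1NG_N\circ T^{1-N}.$$
The first term on the right is $\clF_0$-measurable and bounded by $K+1$. The
second tends to zero in $L^2$, by (\ref{eq:lyap}). Let $e\in L^1$ be the
a.s.\ limit of the Ces\`aro means of a subsequence of $\{e^{(N)}\}$. Then
$\varphi_1-e_1+e_0$ is a limit in probability of $\clF_0$-measurable variables
bounded by $K+1$. This proves the claim for $\theta$.

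The hypotheses are invariant under time reversal, because
$\varphi_{-1}+\cdots+\varphi_{-n}$ is approximated by $\Xi_n\circ T^{-n-1}$, a
function of $Z_{-n}^{-1}$. The same argument with $T^{-1}$ in place of $T$
gives $e'$ and $\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:general}]
Take $\theta,\psi$ from Lemma~\ref{l:onesided}; both have mean zero. Write
$C=K+1$ and $\Theta_n=\theta_1+\cdots+\theta_n$. We construct a decomposition
of Gordin's type \cite{gordin}. After Step~1, the CLT for $\Theta_n$ could
also be deduced from the criterion of Dedecker and Rio \cite{DR}; we argue
directly, since we need an almost sure bound as well.

\smallskip\noindent
{\em Step 1: The martingale.}
There is a $v\in L^1$, which we may take to have mean zero, with
$\theta_k-\psi_k=v_k-v_{k-1}$. Hence,
$$\E(\Theta_n|\clF_0)=\sum_{k=1}^n\E(\psi_k|\clF_0)
+\E(v_n|\clF_0)-\E(v_0|\clF_0).$$
If $\xi$ is bounded and $\clG_k$-measurable, the covariance inequality for
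strong mixing \cite{ibragimov} gives
$\E|\E(\xi|\clF_0)-\E\xi|\leq4\|\xi\|_\infty\alpha(k)$. So the sum above
converges in $L^1$. The same inequality shows that $\E(v_n|\clF_0)\to0$ in
$L^1$, on approximating $v$ in $L^1$ by bounded functions of finitely many
coordinates. Therefore $u_0=\lim_n\E(\Theta_n|\clF_0)$ exists in $L^1$, and it
satisfies,
\begin{equation}
u_0=\E(\theta_1+u_1|\clF_0).
\label{eq:poisson}
\end{equation}
Thus $m_k=\theta_k+u_k-u_{k-1}$ is a stationary, ergodic, integrable
martingale difference sequence. With $M_n=m_1+\cdots+m_n$,
\begin{equation}
S_n-M_n=(u_0-u_n)+(e_n-e_0),
\label{eq:SM}
\end{equation}
which is bounded in $L^1$.

\smallskip\noindent
{\em Step 2: Square integrability.}
For $a>0$, let $\Phi_a(x)=x^2$ if $|x|\leq a$, and $\Phi_a(x)=2a|x|-a^2$
otherwise. Since $\Phi_a''=2\cdot\mathbb I_{[-a,a]}$, the variable,
$$\Phi_a(u_0+m_1)-\Phi_a(u_0)-\Phi_a'(u_0)m_1,$$
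is nonnegative and increases to $m_1^2$ as $a\to\infty$. Its last term has
mean zero, because $\Phi_a'$ is bounded. Since $u_0+m_1=u_1+\theta_1$,
stationarity shows that its mean is $\E[\Phi_a(u_0+\theta_0)-\Phi_a(u_0)]$.
The integrand here is dominated by $2C|u_0|+C^2$. Letting $a\to\infty$,
\begin{equation}
\sigma^2:=\E m_1^2=\E\theta_0^2+2\E(\theta_0u_0)<\infty.
\label{eq:sigma}
\end{equation}

\smallskip\noindent
{\em Step 3: The $L^2$ bound on $u_0-u_n$.}
Since $\theta_0$ is bounded and $\clF_0$-measurable,
$\E(\theta_0\Theta_k)\to\E(\theta_0u_0)$. So, by (\ref{eq:sigma}),
$$\frac1n\E\Theta_n^2=\E\theta_0^2
+\frac2n\sum_{k=1}^{n-1}\E(\theta_0\Theta_k)\to\sigma^2.$$
Now $(\Theta_n-M_n)/\sqrt n=(u_0-u_n)/\sqrt n\to0$ in probability. Hence
$\Theta_n/\sqrt n$ and $M_n/\sqrt n$ both converge in distribution to
$N(0,\sigma^2)$, and their second moments converge to $\sigma^2$. Their
squares are therefore uniformly integrable, and it follows that
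$\E(u_0-u_n)^2=o(n)$.

\smallskip\noindent
{\em Step 4: The almost sure bound on $u_n$.}
By (\ref{eq:poisson}), $|u_k|\leq C+\E(|u_{k+1}|\,|\,\clF_k)$. Considering the
cases $|u_k|\leq a$ and $|u_k|>a$ separately, we see that,
$$L_k=(|u_k|-a)^++C\sum_{i=0}^{k-1}\mathbb I\{|u_i|>a\},\qquad k\geq0,$$
is a submartingale for each $a>0$. Let $\tau=0$ if $|u_0|>a$. Otherwise, let
$\tau$ be the smaller of $n$ and the first $k$ with $|u_k|>2a$. Then,
\begin{align*}
\E(|u_0|-a)^++a\,\PP\Big[|u_0|\leq a,\;\max_{0\leq k\leq n}|u_k|>2a\Big]
&\leq\E L_\tau\leq\E L_n\\
&=\E(|u_0|-a)^++Cn\,\PP[|u_0|>a].
\end{align*}
The first terms cancel, and we obtain,
$$\PP\Big[\max_{0\leq k\leq n}|u_k|>2a\Big]
\leq\Big(1+\frac{Cn}{a}\Big)\PP[|u_0|>a].$$
With $n=4^i$ and $a=\epsilon2^i$, the right-hand side is summable in $i$,
because $u_0\in L^1$. Hence $u_n=o(\sqrt n)$ a.s.

\smallskip\noindent
{\em Step 5: The remaining term.}
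We have $e\in L^1$ and $|e_k-e_{k-1}|=|\varphi_k-\theta_k|\leq2K+1$. So
Lemma~\ref{l:slow} applies to $V_n=|e_n-e_0|$, which is therefore
$o(\sqrt n)$ a.s.\ and in $L^2$. In view of (\ref{eq:SM}), this completes the
proof.
\end{proof}

\section{Information Between Past and Future}
\label{a:info}

Write $\mathcal E=I(Z_{-\infty}^0;Z_1^\infty)$.

\begin{proof}[Proof of Proposition~\ref{p:scope}]
By the chain rule,
$$I(Z_{1-n}^0;Z_1^n)=I(Y_{1-n}^0;Y_1^n)+2\Delta_n-\Delta_{2n}.$$
Letting $n\to\infty$ shows that (S$^+$) implies $\mathcal E<\infty$.
Conversely, $I(Y_{-\infty}^0;Y_1^\infty)\leq\mathcal E$. Also, the identity
$H(X_1^n|X_{-\infty}^0,\Yp)=nh$ in the proof of Theorem~\ref{t:main} uses only
stationarity, and it gives,
$$\Delta_n=I(X_1^n;Y_{n+1}^\infty|Y_1^n)
+I(X_1^n;Z_{-\infty}^0|Y_1^\infty)\leq2\mathcal E.$$
This proves the equivalence.

For $(a)$, let $\kappa=|\clX||\clY|$. Then,
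$$\mathcal E=\sum_{d\geq0}\big[H(Z_0|Z_{-d}^{-1})
-H(Z_0|Z_{-\infty}^{-1})\big]
\leq\log\kappa+\kappa\sum_{d\geq1}\gamma(d).$$

For $(b)$, note that $\alpha(d)\leq\beta(d)$. By the maximal coupling theorem
of Goldstein and Berbee \cite[Chapter~5]{rio}, there is a copy $\Zp'$ of
$\Zp$, independent of $\clF_0$, with
$\PP[Z_k\neq Z_k'\mbox{ for some }k\geq d]=\beta(d)$ for all $d\geq1$. Let
$\tau$ be the last $k\geq1$ with $Z_k\neq Z'_k$, or zero if there is none.
Then $\E\tau=\sum_d\beta(d)<\infty$, so $H(\tau)<\infty$. Since $Z_1^\infty$
is a function of $(\Zp',\tau,Z_1^\tau)$, we get
$\mathcal E\leq H(\tau)+\E\tau\log\kappa<\infty$.

For $(c)$, data processing bounds $\mathcal E$ by the logarithm of the number
of states. It also bounds $\alpha(d)$ by the corresponding coefficient of the
chain, which decays exponentially.
\end{proof}

\begin{lemma}
\label{l:D}
Under {\em (S$^+$)}, $D_n/\sqrt n\to0$ a.s.\ and in $L^2$.
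\end{lemma}

\begin{proof}
Let $i(U;V)$ denote the logarithm of the density of the joint law of $(U,V)$
with respect to the product of its marginals, evaluated at $(U,V)$. Since
$\mathcal E<\infty$, the variables $J_k=i(Z_{-\infty}^k;Z_{k+1}^\infty)$ are
well defined, identically distributed and integrable. Suppose $U$ is a
function of $Z_{-\infty}^k$ and $V$ is a function of $Z_{k+1}^\infty$.
Changing measure to the product law shows that $2^{-i(U;V)}$ and
$2^{i(U;V)-J_k}$ have mean at most one. Hence,
\begin{equation}
\PP[i(U;V)<-t]\leq2^{-t},\qquad\PP[i(U;V)>J_k+t]\leq2^{-t}.
\label{eq:sub}
\end{equation}
By the chain rule for densities,
\begin{align*}
D_n&=\log\frac{P(X_1^n|Z_{-\infty}^0,Y_1^\infty)}{P(X_1^n|Y_1^\infty)}
+\log\frac{P(X_1^n|Y_1^\infty)}{P(X_1^n|Y_1^n)}\\
&=i\big(Z_{-\infty}^0;(X_1^n,Y_1^\infty)\big)-i(Z_{-\infty}^0;Y_1^\infty)
+i(Z_1^n;Y_{n+1}^\infty)-i(Y_1^n;Y_{n+1}^\infty).
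\end{align*}
Applying (\ref{eq:sub}) with $k=0$ and $k=n$, and recalling that
$\PP[D_n<-t]\leq2^{-t}$, we get,
$$\PP[|D_n|>6t]\leq2\PP[J_0>t]+5\cdot2^{-t}.$$
The right-hand side is integrable and does not depend on $n$, as
Lemma~\ref{l:slow} requires.

Let $K=1+\log|\clX|$. Since $|D_n|\leq\max\{\imath_n,\jmath_n\}$,
(\ref{eq:LR}) gives $\PP[|D_n|>Kn+t]\leq2^{1-t}$. So $\E D_n^2=o(n)$, by
Lemma~\ref{l:slow}$(i)$.

For $k<n$, apply (\ref{eq:LR}) with $q(x_1^n)=P(x_1^k|Y_1^k)$, whose total
mass is $|\clX|^{n-k}$. This gives,
$$\PP[\imath_n-\imath_k>K(n-k)+2\log n]\leq2^{-(n-k)}n^{-2},$$
which is summable over all $k<n$. Since $\jmath_n$ is nondecreasing,
$D_n-D_k\leq\imath_n-\imath_k$. Therefore $\limsup_nD_n/\sqrt n\leq0$ a.s., by
Lemma~\ref{l:slow}$(ii)$. The matching lower bound is in (\ref{eq:D}).
\end{proof}

\section{Constructions}
\label{a:examples}

\subsection{Proof of Proposition~\ref{p:mixing}}

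By Cauchy's condensation test, $\sum_d\min\{a(d),1/d\}$ also diverges, so we
may assume that $a(d)\leq1/d$. For $j\geq0$ let $c_j=a(2^j)-a(2^{j+1})$. Then
$\sum_jc_j\leq1$, and
$2\sum_jc_j2^j\geq\sum_j2^ja(2^j)=\infty$.

Independently for each $i\in\mathbb Z$ and $j\geq0$, place a Poisson number of
copies of the interval $[i,i+2^j)$, with mean $c_j2^{-j}$. Let $Y_i=1$ if no
interval covers $i$, and $Y_i=0$ otherwise. Let $X_i=Y_iU_i$, where the $U_i$
are fair bits, independent of each other and of the intervals. Then
$\imath_n=Y_1+\cdots+Y_n$ and $\Delta_n=0$.

For $d\geq1$, the mean number of intervals containing both $0$ and $d$ is,
$$\mu(d)=\sum_jc_j(1-d2^{-j})^+\leq a(d).$$
Deleting the intervals that start at or before $0$ makes $Z_d^\infty$
independent of $\clF_0$, and changes it with probability at most $\mu(d)$.
Hence $\alpha(d)\leq a(d)$, and the pair is ergodic. Let $R$ be the largest
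positive integer covered by an interval that starts at or before $0$, or zero
if there is none. The past and the future are conditionally independent given
$R$, so $I(Z_{-\infty}^0;Z_1^\infty)\leq H(R)$. This is finite, because
$\PP[R\geq d]\leq1/d$ implies $\E\log(1+R)<\infty$.

Fix a large $J$, and write $Y_i=Y_i'Y_i''$. Here $\Yp'$ and $\Yp''$ are
defined like $\Yp$, using only the intervals with $j\leq J$ and $j>J$,
respectively. Let $\mu_J(d)$ be the part of the sum $\mu(d)$ with $j\leq J$.
For $d\geq0$,
$$\Cov(Y_0',Y_d')=\exp\{-2\mu_J(0)\}\big(\exp\{\mu_J(d)\}-1\big)
\geq\exp(-2)\,\mu_J(d),$$
and $\E(Y_0''Y_d'')\geq\exp(-2)$. Given $\Yp''$, the variable $\imath_n$ is a
sum of bounded, $2^J$-dependent terms. By the ergodic theorem, a.s.,
$$\frac1n\Var(\imath_n|\Yp'')\to\sigma_J^2
:=\sum_{d\in\mathbb Z}\E(Y_0''Y_d'')\Cov(Y_0',Y_d')
\geq\exp(-4)\sum_{j\leq J}c_j2^j.$$
The CLT for bounded, finitely dependent variables, applied conditionally on
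$\Yp''$, now gives,
$$\limsup_{n\to\infty}\,\sup_x\PP\big[|\imath_n-x|\leq t\sqrt n\big]
\leq t/\sigma_J.$$
Since $\sigma_J\to\infty$, the result follows. \qed

\subsection{Proof of Proposition~\ref{p:entropy}}

The source will consist of fair bits subject to rare bursts of long-range
parity checks. A burst of $k$ checks, each of length of order $k$, saves about
$k$ bits. If such bursts occur at rate $\lambda$, then they contribute order
$\lambda k^2$ both to $\Delta_n$ and to the variance per symbol. Each check
involves a quadratic form in the side information, which keeps the
correlations it creates exponentially small.

\medskip\noindent
{\bf Parameters.}
Let $\ell_0=n_0=1$. We choose even integers $r_1<r_2<\cdots$ recursively, and
put,
$$n_j=2^{r_j},\qquad b_j=j\ell_{j-1},\qquad
k_j=b_j\sqrt{n_j},\qquad\ell_j=4k_j.$$
Since $b_j$ does not depend on $r_j$ and $g(n)\to\infty$, we can take $r_j$ so
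large that,
\begin{equation}
k_j\geq\max\{r_j,2\ell_{j-1},n_{j-1}\},\qquad
\frac{k_j}{n_j}\leq2^{-j-2},
\label{eq:par1}
\end{equation}
and,
\begin{equation}
\min\Big\{\frac{nk_j}{n_j},\,8b_j^2\Big\}\leq2^{-j}g(n),
\qquad\mbox{for all }n\geq1.
\label{eq:par2}
\end{equation}

\medskip\noindent
{\bf The pair.}
Let $Y_i=(W_i,U_i)$, where all the $W_i$ and $U_i$ are independent fair bits.
A {\em $j$-marker} is a position at which the word $10\cdots0$ of length $r_j$
begins in $\Wp$. Each position is a $j$-marker with probability $1/n_j$.

To each $j\geq1$ and $c\in\mathbb Z$ we associate the {\em span}
$[c-\ell_j+1,c+\ell_j]$, and we call $j$ the {\em scale} and $c$ the
{\em centre}. We say that $(j,c)$ is:
\begin{itemize}
\item a {\em candidate}, if there is a $j$-marker in $(c-k_j,c]$;
\item {\em free}, if no candidate of smaller scale has a span with the same
left end or with the same right end;
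\item a {\em check}, if it is a free candidate.
\end{itemize}
By (\ref{eq:par1}), whether $(j,c)$ is a check depends only on the values of
$\Wp$ in its span. Distinct checks have distinct left ends and distinct right
ends.

Let $X_i=(X_i',X_i'')$, where the $X_i'$ are fair bits, independent of each
other and of $\Yp$. For each check $(j,c)$ we set, modulo 2,
\begin{equation}
X''_{c+\ell_j}=X'_{c-\ell_j+1}+Q_{j,c},\qquad\mbox{where}\qquad
Q_{j,c}=\sum_{\ell_j/2<i\leq\ell_j}U_{c+1-i}U_{c+i}.
\label{eq:check}
\end{equation}
The remaining $X_i''$ are fresh fair bits. The pair $(\Xp,\Yp)$ is stationary.
We call the two source bits in (\ref{eq:check}) the {\em end bits} of the
check. No two checks share a monomial: a monomial determines $c$ and $i$, and
$i$ determines $j$.

\medskip\noindent
{\bf Entropy.}
Let $N_n$ be the number of checks whose span lies in $[1,n]$. Given $\Yp$, the
string $X_1^n$ is uniform on the solutions of these $N_n$ equations. The
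equations involve disjoint pairs of bits and are determined by $Y_1^n$.
Therefore,
\begin{equation}
\imath_n=2n-N_n.
\label{eq:exact}
\end{equation}
Let $\lambda_j\leq k_j/n_j$ be the probability that $(j,0)$ is a check. Then
$\E N_n=\sum_j\lambda_j(n-2\ell_j+1)^+$, so $h=2-\sum_j\lambda_j$. Since
$2\ell_jk_j/n_j=8b_j^2$, (\ref{eq:par2}) gives,
$$\Delta_n=\sum_j\lambda_j\min\{n,2\ell_j-1\}\leq g(n).$$

\medskip\noindent
{\bf Mixing.}
We use Lindsey's lemma, the estimate behind the inner product extractor of
Chor and Goldreich \cite{CG}. If $U^-,U^+$ are independent strings of
independent fair bits, and $\Gamma$ is a binary matrix with finitely many
nonzero entries and rank $r$ modulo 2, then,
\begin{equation}
\big|\E\big[\xi(U^-)\eta(U^+)(-1)^{U^-\cdot\Gamma U^+}\big]\big|
\leq2^{-r/2}\|\xi\|_2\|\eta\|_2.
\label{eq:lindsey}
\end{equation}
Indeed, linear changes of variables reduce $\Gamma$ to an identity block of
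size $r$, and the Hadamard matrix of order $2^r$ has norm $2^{r/2}$.

Fix $d\geq0$, and let $A$ and $B$ be bounded functions of $Z_{-\infty}^{-d}$
and $Z_{d+1}^\infty$, respectively. We claim that,
\begin{equation}
|\Cov(A,B)|\leq2^{-d/4}\|A\|_2\|B\|_2.
\label{eq:rho}
\end{equation}
This gives $\alpha(2d+1)\leq2^{-d/4}$, and hence $\alpha(d)\leq2^{1-d/8}$ for
all $d\geq1$.

Let $\mathcal C$ be the set of checks whose span contains both $0$ and $1$. It
is determined by $\Wp$. It contains a check of scale $j$ with probability at
most $9k_j/n_j$, so it is a.s.\ finite. Let $\QQ$ be the law obtained by
omitting the equations (\ref{eq:check}) for the checks in $\mathcal C$, and
using fresh bits instead. Under $\QQ$, the halves $Z_{-\infty}^0$ and
$Z_1^\infty$ are independent, and each has the same law as under $\PP$.
Moreover, under $\QQ$ and given $\Yp$, the end bits of the checks in
$\mathcal C$ are fair, and independent of each other and of all other source
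bits.

For $S\subset\mathcal C$, let $\chi_S^-$ be $-1$ raised to the sum of the left
end bits of the checks in $S$. Define $\chi_S^+$ in the same way from the
right end bits, and let $Q_S=\sum_{(j,c)\in S}Q_{j,c}$. The density
$d\PP/d\QQ$ is $2^{|\mathcal C|}$ times the indicator that the omitted
equations hold, which equals
$\sum_{S\subset\mathcal C}\chi_S^-\chi_S^+(-1)^{Q_S}$. Hence,
\begin{equation}
\E_\PP(AB|\Wp)-\E_\QQ(AB|\Wp)
=\sum_{\emptyset\neq S\subset\mathcal C}
\E\big[\hat A_S\hat B_S(-1)^{Q_S}\big|\Wp\big],
\label{eq:fourier}
\end{equation}
where $\hat A_S=\E_\QQ(A\chi_S^-|\Yp)$ and $\hat B_S=\E_\QQ(B\chi_S^+|\Yp)$.
For fixed $\Wp$, these are functions of $U^-=U_{-\infty}^0$ and
$U^+=U_1^\infty$, respectively.

If some check in $S$ has an end in $(-d,d]$, then neither $A$ nor $B$ involves
that end bit, so $\hat A_S\hat B_S=0$. Otherwise, every $(j,c)\in S$ has
$\ell_j-|c|>d$. The number of monomials of $Q_{j,c}$ with one variable in
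$U^-$ and one in $U^+$ is then $\min\{\ell_j/2,\ell_j-|c|\}\geq d/2$. Write,
$$Q_S=Q^-(U^-)+Q^+(U^+)+U^-\cdot\Gamma U^+,$$
and let $c$ be the largest centre in $S$. Every nonzero entry $\Gamma_{s,t}$
has $s+t\leq2c+1$. Since no monomials cancel, at least $d/2$ nonzero entries
have $s+t=2c+1$. The rows and columns of these entries form a triangular
submatrix with unit diagonal, so $\Gamma$ has rank at least $d/2$.

We absorb the signs $(-1)^{Q^\pm}$ into $\hat A_S$ and $\hat B_S$, and apply
(\ref{eq:lindsey}). The absolute value of (\ref{eq:fourier}) is then at most,
$$2^{-d/4}\sum_S\E(\hat A_S^2|\Wp)^{1/2}\,\E(\hat B_S^2|\Wp)^{1/2}.$$
Under $\QQ$ and given $\Yp$, the $\chi_S^-$ are orthonormal. So
$\sum_S\hat A_S^2\leq\E_\QQ(A^2|\Yp)$ by Bessel's inequality, and likewise for
$B$. Applying the Cauchy-Schwarz inequality, first to the sum over $S$ and
then to the average over $\Wp$, gives (\ref{eq:rho}).

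\medskip\noindent
{\bf The Poisson limit.}
Take $n=n_j$, and split $N_n$ according to scale. Larger scales contribute
nothing, because $\ell_{j+1}>n_j$.

Let $N'$ be the contribution of the scales below $j$. Counting checks by their
left ends expresses $N'$ as a sum of $n_j$ indicators, each depending on
$2\ell_{j-1}$ consecutive values of $\Wp$. Hence
$\Var(N')\leq4\ell_{j-1}n_j\leq4k_j^2/j^2$.

For scale $j$, let $\Pi_j$ be the number of $j$-markers in $[1,n_j]$. Two
occurrences of the marker word cannot overlap, and occurrences in disjoint
windows are independent. So every factorial moment of $\Pi_j$ tends to one,
and $\Pi_j\to\mbox{Poisson}(1)$ in distribution. With probability
$1-O(k_j/n_j)$, no $j$-marker lies within $2\ell_j$ of $1$ or of $n_j$, and no
two $j$-markers in $[1,n_j]$ lie within $k_j$ of each other. On this event the
contribution of scale $j$ is $\sum_tK_t$. Here $t$ runs over the $j$-markers
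in $[1,n_j]$, and $K_t$ is the number of $c\in[t,t+k_j)$ for which $(j,c)$ is
free.

By (\ref{eq:par1}), the probability $p_j$ that $(j,c)$ is free is at least
$1-2\sum_ik_i/n_i\geq1/2$. This event depends only on the first and the last
$2\ell_{j-1}$ values of $\Wp$ in the span. Therefore $K_t$ is independent of
the event that $t$ is a $j$-marker, and it has mean $p_jk_j$ and variance at
most $4\ell_{j-1}k_j$. It follows that,
$$\E\sum_t|K_t-p_jk_j|\leq2\sqrt{\ell_{j-1}k_j}=o(k_j).$$

Put $s_j=p_jk_j$ and $x_j=2n_j-\E N'$. By (\ref{eq:exact}) and the estimates
above, $(x_j-\imath_{n_j})/s_j-\Pi_j\to0$ in probability. Finally,
$s_j/\sqrt{n_j}\geq b_j/2\to\infty$, which completes the proof. \qed

\end{document}
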